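# A NON-INTERIOR POINT ALGORITHM FOR SECOND-ORDER CONE PROGRAMMING WITHOUT FEASIBILITY ASSUMPTIONS: LIMIT DIRECTIONS AND EXACT RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection algorithm of Fang, He and Sun is studied for arbitrary second-order cone programs, with relaxation parameter $0<\gamma<2-\|A\|/\sqrt{1+\|A\|^2}$. We prove that every problem has a rational exponent $\alpha\in[0,1]$ such that the $k$th iterate divided by $k^\alpha$ converges from any starting point. If the optimality conditions are solvable, then $\alpha=0$ and the limit solves them. Otherwise the limit is a certificate of strong infeasibility or a nonzero facial reduction certificate, and the residual has exact order $k^{\alpha-1}$. For a single cone, $\alpha$ is one of $0,\frac13,\frac12,\frac23,1$, and we characterize each case. An example shows that the original convergence theorem fails for $\gamma$ close to $2$.

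*Keywords:* non-interior point algorithm, second-order cone programming, weak infeasibility, facial reduction, cosmic convergence

*MSC 2020:* 90C25, 65K05, 47H09, 14P10

## 1. Introduction

A second-order cone program (SOCP) and its dual have the form

$$\text{(P)}\quad \min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$

Here $A\in\mathbb R^{m\times n}$ has any rank, and $\mathcal K$ is a finite product of cones $\mathcal Q=\{(x_0;\bar x):x_0\ge\|\bar x\|\}$. Let $\Theta$ be the set of solutions $w=(x,y,s)$ of the optimality conditions

$$Ax=b,\qquad A^Ty+s=c,\qquad x,s\in\mathcal K,\qquad \langle x,s\rangle=0. \tag{1}$$

Problem (P) is *strongly infeasible* if $\operatorname{dist}(b,A\mathcal K)>0$. Problem (D) is strongly infeasible if $\operatorname{dist}(c,\operatorname{ran}A^T+\mathcal K)>0$. An infeasible problem that is not strongly infeasible is *weakly infeasible*. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

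Fang, He and Sun [9] proposed an algorithm whose iteration consists of two projections and one linear solve with a fixed matrix. Their Theorem 4.1 asserts that, for strictly feasible (P) and (D) and $\gamma\in(0,2)$, the iterates are bounded and their accumulation points lie in $\Theta$. Without its first projection, the algorithm is a projection method of the type introduced by He [11]. Rates for related splitting methods, such as the sublinear rates of Borwein, Li and Tam [7] and the local linear rates of Ding, Lu and Yang [8], presuppose that a solution exists.

When $\Theta=\emptyset$, the usual tool is Pazy's theorem [14]: $T^ku/k$ converges for every nonexpansive map $T$ of a Hilbert space. It underlies the infeasibility tests of Banjac, Goulart, Stellato and Boyd [1] and of Liu, Ryu and Yin [12]. However, this limit is zero unless one of the problems is strongly infeasible. In the remaining cases (weak infeasibility, a duality gap, an unattained optimum), [12] uses the divergence of the iterates but obtains no limit from them. Facial reduction certificates for such problems can be obtained from the central path of a self-dual embedding [15].

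Bauschke, Douglas and Moursi [2] conjectured that the orbits of a nonexpansive map without fixed points converge in direction. Ryu [16] disproved this, even for firmly nonexpansive maps, and asked for general sufficient conditions. For gradient trajectories of semialgebraic functions, convergence in direction at infinity is due to Grandjean [10].

We remove the feasibility assumption from the theorem of [9]. Under the restriction on $\gamma$ given in the abstract, which allows every $\gamma\in(0,1]$, the iterates $w^k$ have the following properties.

(i) The whole sequence $k^{-\alpha}w^k$ converges, for a rational $\alpha\in[0,1]$ determined by the problem.

(ii) The limit is a solution, a certificate of strong infeasibility, or a facial reduction certificate.

(iii) If $\Theta=\emptyset$, the residual of the last iterate has exact order $k^{\alpha-1}$.

(iv) For one cone there are exactly five possible exponents. For products of cones every rational number in $[0,1]$ occurs.

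The contribution lies in the case $\Theta=\emptyset$. For (i) we compare the orbit with the Puiseux expansion of a curve of discounted fixed points. This device comes from the work of Bewley and Kohlberg [3] on stochastic games; see also [13], [5]. It shows that semialgebraicity is a sufficient condition of the kind Ryu asked for. Most of the work goes into (iii), where fast oscillations of small amplitude have to be controlled.

Section 2 reformulates (1), and Section 3 states the algorithm. Convergence is proved in Section 4. Section 5 contains examples, including a counterexample to Theorem 4.1 of [9] as stated, and Section 6 concludes.

## 2. Equivalent formulation of optimality conditions

Let $P_{\mathcal K}$ be the Euclidean projection onto $\mathcal K$. It is positively homogeneous and firmly nonexpansive. Since $\mathcal K$ is self-dual, Moreau's decomposition says that

$$z=p-s,\quad p,s\in\mathcal K,\quad \langle p,s\rangle=0\iff p=P_{\mathcal K}(z),\quad s=P_{\mathcal K}(-z).$$

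With $u=(x,y)$ we associate

$$p=P_{\mathcal K}(x+A^Ty-c),\qquad s=P_{\mathcal K}(c-A^Ty-x),\qquad e(u)=(x-p;\,Ax-b). \tag{2}$$

Then

$$\langle p,s\rangle=0,\qquad c-A^Ty-s=x-p. \tag{3}$$

The residual used in [9] is $\Phi(w)=(Ax-b;\ c-A^Ty-s;\ s-P_{\mathcal K}(s-x))$. Call a triple $w=(x,y,s)$ *complementary* if $x,s\in\mathcal K$ and $\langle x,s\rangle=0$. Put

$$\operatorname{res}(w)=(c-A^Ty-s;\,Ax-b),\qquad \psi(R)=\min\{\|\operatorname{res}(w)\|: w\text{ complementary},\ \|w\|\le R\}.$$

The function $\psi$ depends only on the problem.

**Proposition 2.1.** *With the notation* (2),

$$\|e(u)\|\le\|\Phi(x,y,s)\|\le\sqrt2\,\|e(u)\|,\qquad \|\operatorname{res}(p,y,s)\|\lesssim\|e(u)\|.$$

*Every complementary triple $(x,y,s')$ satisfies $\|e(x,y)\|\le\|\operatorname{res}(x,y,s')\|$. In particular, $e(x,y)=0$ if and only if $(x,y,c-A^Ty)\in\Theta$.*

*Proof.* By (3), the first two blocks of $\Phi$ are those of $e$. The third has norm at most $\|c-A^Ty-s\|$, because $P_{\mathcal K}$ is nonexpansive. The bound on $\operatorname{res}(p,y,s)$ follows from (3) and $Ap-b=Ax-b-A(x-p)$. For a complementary triple, $x=P_{\mathcal K}(x-s')$, so $\|x-p\|\le\|c-A^Ty-s'\|$. □

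We use three standard facts of semialgebraic geometry [4], [17].

**(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.

**(S2)** A semialgebraic function on $(1,\infty)$ is given, for large $t$, by a convergent series in decreasing integer powers of $t^{1/q}$, for some $q\in\mathbb N$. The series can be differentiated term by term.

**(S3)** For a semialgebraic family of functions of one variable, each domain can be split into points and intervals on which the function is monotone. The number of pieces is bounded independently of the parameters.

## 3. Description of the algorithm

The following is Algorithm 3.1 of [9], with the stopping test omitted.

**Algorithm 3.1.** Choose $(x^0,y^0)\in\mathbb R^n\times\mathbb R^m$ and $\gamma>0$. For $k=0,1,\dots$ perform the following steps.

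*Step 1.* Replace $x^k$ by $P_{\mathcal K}(x^k)$. Put $s^k=P_{\mathcal K}(c-A^Ty^k-x^k)$, $u^k=(x^k,y^k)$ and $w^k=(x^k,y^k,s^k)$.

*Step 2.* Solve

$$\begin{pmatrix}I&-A^T\\A&I\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta y\end{pmatrix}=-\gamma\begin{pmatrix}c-A^Ty^k-s^k\\Ax^k-b\end{pmatrix}.$$

*Step 3.* Put $x^{k+1}=x^k+\Delta x$ and $y^{k+1}=y^k+\Delta y$.

Let $H=I+AA^T$ and $\Omega=\mathcal K\times\mathbb R^m$. Using (3) and eliminating $\Delta x$, we get $u^{k+1}=Tu^k$, where

$$T(x,y)=\big(P_{\mathcal K}(x+\gamma(p-x)+A^T\Delta y),\ y+\Delta y\big),\qquad \Delta y=-\gamma H^{-1}(Ap-b). \tag{4}$$

The map $T$ is semialgebraic and takes values in $\Omega$. Put $G=I-T$ and $\|(x,y)\|_H^2=\|x\|^2+y^THy$.

**Assumption 3.1.** $0<\gamma<2-\sigma$, where $\sigma=\|A\|/\sqrt{1+\|A\|^2}$.

**Remark 3.1.** Any given $\gamma\in(0,2)$ satisfies this assumption after $A$ and $b$ are multiplied by a small positive number, which leaves (P) unchanged. Some restriction is necessary, as Problem 1 in Section 5 shows.

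**Lemma 3.1.** *Under Assumption* 3.1, *$T$ is averaged: for some $\kappa>0$ and all $u,u'$,*

$$\|Tu-Tu'\|_H^2\le\|u-u'\|_H^2-\kappa\|Gu-Gu'\|_H^2. \tag{5}$$

*Moreover, $\|Gu\|_H\asymp\|e(u)\|$ uniformly on $\Omega$.*

*Proof.* Put $(\xi,\eta)=u-u'$, $\pi=p-p'$, $\zeta=-H^{-1}A\pi$, $f=\pi-\xi+A^T\zeta$ and $D=(f,\zeta)$. Before the outer projection in (4), the two images differ by $u-u'+\gamma D$. Firm nonexpansiveness gives $\|\pi\|^2\le\langle\pi,\xi+A^T\eta\rangle$. Hence

$$\begin{aligned}\langle u-u',D\rangle_H&=\langle\xi,f\rangle-\langle A^T\eta,\pi\rangle\le-\|\pi-\xi\|^2+\langle\xi,A^T\zeta\rangle\\&=-\|D\|_H^2+\langle f,A^T\zeta\rangle\le-(1-\sigma/2)\|D\|_H^2,\end{aligned}$$

where we used $\|A^T\zeta\|^2\le\sigma^2\zeta^TH\zeta$. Therefore

$$\|u-u'+\gamma D\|_H^2\le\|u-u'\|_H^2-\gamma(2-\sigma-\gamma)\|D\|_H^2 .$$

The map $(x,y)\mapsto(P_{\mathcal K}(x),y)$ satisfies (5) with $\kappa=1$. Adding the two inequalities proves (5) with $\kappa=\frac12\min\{1,(2-\sigma-\gamma)/\gamma\}$.

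For $u\in\Omega$ we have $\|Gu\|_H\le\|(\Delta x,\Delta y)\|_H\lesssim\|e(u)\|$. Conversely, let $x^+$ be the first block of $Tu$. Since $p\in\mathcal K$,

$$\langle\gamma(p-x^+)+(\gamma-1)(x^+-x)+A^T\Delta y,\ p-x^+\rangle\le0 .$$

Thus $\gamma\|p-x^+\|\le|\gamma-1|\,\|x^+-x\|+\|A^T\Delta y\|$, and so $\|p-x\|\lesssim\|Gu\|_H$. Finally, $Ax-b=A(x-p)-H\Delta y/\gamma$. □

In particular, the fixed points of $T$ are the zeros of $e$.

## 4. Global convergence

In Lemmas 4.1–4.4, $T$ is any semialgebraic map of an $N$-dimensional Euclidean space that satisfies (5), and we drop the subscript $H$. Put

$$\mu(u,u')=\langle u-u',Gu-Gu'\rangle,\qquad \kappa'=\tfrac12(1+1/\kappa).$$

Expanding (5) gives

$$\tfrac12\|Gu-Gu'\|^2\le\mu(u,u')\le\kappa'\big(\|u-u'\|^2-\|Tu-Tu'\|^2\big). \tag{6}$$

For $t>0$ let $v(t)$ be the unique fixed point of the contraction $\frac t{1+t}T$. Then $Gv(t)=-v(t)/t$.

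**Lemma 4.1.** *Suppose that $T$ has no fixed point. There are a rational $\alpha\in(0,1]$, a number $\delta\in(0,\alpha)$ and a vector $u^*\ne0$ such that*

$$v(t)=(\alpha t)^\alpha u^*+O(t^{\alpha-\delta}),\qquad T^ku=k^\alpha u^*+O(k^{\alpha-\delta})\quad\text{for every }u.$$

*Moreover, $\min_{\|u\|\le R}\|Gu\|\gtrsim R^{1-1/\alpha}$ for large $R$.*

*Proof.* A cluster point of $v(t)$ as $t\to\infty$ would be a zero of $G$, so $\|v(t)\|\to\infty$. Nonexpansiveness gives $\|v(t)\|\le t\|T0\|$. The expansion of $v$ now follows from (S1) and (S2).

Put $z^k=v(k/\alpha)$. Then $Tz^k-z^k=\alpha z^k/k$. Both this vector and $z^{k+1}-z^k$ equal $\alpha k^{\alpha-1}u^*+O(k^{\alpha-1-\delta})$, the latter by termwise differentiation. Consequently

$$\|T^{k+1}u-z^{k+1}\|\le\|T^ku-z^k\|+O(k^{\alpha-1-\delta}),$$

and summation gives the expansion of $T^ku$.

Let $v=v(t)$ and $\|u\|\le\|v\|/2$. By (6),

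$$\langle Gu,u-v\rangle\ge\langle v,v-u\rangle/t\ge\|v\|^2/(2t).$$

Hence $\|Gu\|\ge\|v\|/(3t)$. Take for $t$ a large constant multiple of $R^{1/\alpha}$. □

This expansion does not give a matching upper bound on individual steps, since an orbit could circle rapidly around the curve $v$. The next two lemmas show that such rotation forces $\mu$ to be large.

Fix $\omega=1/(600(N+1)^2)$. For $0<h\le R$ and $\varepsilon>0$, call a triple $U=(u_0,u_1,u_2)$ *$(h,\varepsilon,R)$-twisted* if

$$\|u_i\|\le R,\qquad \|u_i-u_0\|\le h,\qquad \|Gu_i\|\le\varepsilon\qquad(i=0,1,2) \tag{7}$$

and

$$|\langle u_1-u_0,\,Gu_2-Gu_0\rangle|\ge\omega h\varepsilon .$$

Put $\mu(U)=\max_{i,j}\mu(u_i,u_j)$, $Z_i=(u_i-u_0)/h$ and $W_i=(Gu_i-Gu_0)/\varepsilon$. Then $\|Z_i\|\le1$, $\|W_i\|\le2$ and $|\langle Z_1,W_2\rangle|\ge\omega$.

**Lemma 4.2.** *Let $U$ be $(h,\varepsilon,R)$-twisted and let $U'$ be $(h',\varepsilon',R')$-twisted, with $h'\le2h$ and $\varepsilon'\le2\varepsilon$. Put*

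$$D_1=\max_i\|u_i'-u_i\|,\quad D_2=\max_i\|Gu_i'-Gu_i\|,\quad D_3=\|Z_2'-Z_2\|+\|W_2'-W_2\|.$$

*Then*

$$\omega\Big|\frac{h'}h-\frac{\varepsilon'}\varepsilon\Big|\le4D_3+\frac{6\,(\mu(U)+\mu(U')+D_1D_2)}{h\varepsilon}. \tag{8}$$

*Proof.* Direct expansion gives

$$\begin{aligned}\mu(u_i,u_j')+\mu(u_j,u_i')={}&\mu(u_i,u_j)+\mu(u_i',u_j')\\&+\langle u_i'-u_i,Gu_j'-Gu_j\rangle+\langle u_j'-u_j,Gu_i'-Gu_i\rangle .\end{aligned}$$

Since $\mu\ge0$, each $\mu(u_i,u_j')$ lies between $0$ and $M=\mu(U)+\mu(U')+2D_1D_2$. Define

$$S=\frac{\varepsilon'}\varepsilon\langle Z_1,W_2'\rangle+\frac{h'}h\langle W_1,Z_2'\rangle,\qquad S_0=\langle Z_1,W_2\rangle+\langle W_1,Z_2\rangle .$$

Another expansion gives

$$h\varepsilon S=\mu(u_1,u_0')+\mu(u_0,u_2')-\mu(u_1,u_2')-\mu(u_0,u_0').$$

Thus $h\varepsilon|S|\le2M$. The same identity with $U'=U$ gives $h\varepsilon|S_0|\le2\mu(U)$. Finally, $S-(h'/h)S_0$ differs from $(\varepsilon'/\varepsilon-h'/h)\langle Z_1,W_2\rangle$ by at most $4D_3$. □

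For $\theta>0$, let $E(\varepsilon,R,\theta)$ be the set of $h\in(0,R]$ for which some $(h,\varepsilon,R)$-twisted triple satisfies

$$\mu(U)\le\frac{h^2\varepsilon}{\theta R}. \tag{9}$$

These sets form a semialgebraic family, and they shrink as $\theta$ grows.

**Lemma 4.3.** *There is a constant $C_0$, depending only on $T$, with the following property. For all $\varepsilon,R>0$ and every finite progression $h_i=2^ih_0$ $(i=0,1,\dots)$ in $(0,R]$, there are $\theta_i>0$ with $\sum_i\theta_i\le C_0$ and $h_i\notin E(\varepsilon,R,\theta_i)$.*

*Proof.* **Step 1.** We show that, for some $\theta_0$, all the sets $E(\varepsilon,R,\theta_0)$ are empty.

Suppose not. By (S1) there are semialgebraic functions $h,\varepsilon,R,U$ of $\theta>1$ such that $U$ is $(h,\varepsilon,R)$-twisted and (9) holds. By (6),

$$\omega^2\varepsilon^2/2\le\mu(U)\le h\varepsilon/\theta .$$

So $h/\varepsilon\gtrsim\theta$, and the leading exponent of $h$ exceeds that of $\varepsilon$ by at least $1$.

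Compare the triples at $\theta$ and at $(1+\eta)\theta$, where $\eta=h/(R\sqrt\theta)\to0$. By (S2), a positive semialgebraic function with leading exponent $\lambda$ changes by the factor $1+(\lambda+o(1))\eta$, and a bounded one changes by $o(\eta)$. Apply this to $h,\varepsilon,R$ and to the bounded functions $u_i/R$, $Gu_i/\varepsilon$, $Z_2$, $W_2$. We obtain

$$D_1=O(\eta R),\qquad D_2=O(\eta\varepsilon),\qquad D_3=o(\eta),\qquad \mu(U')=O\Big(\frac{h^2\varepsilon}{\theta R}\Big).$$

Now (8) yields

$$(\omega-o(1))\eta\le o(\eta)+O\Big(\frac h{\theta R}+\frac{\eta^2R}h\Big)=o(\eta)+O(\eta/\sqrt\theta),$$

which is a contradiction.

**Step 2.** We show that, for $\theta\le\theta_0$, the set $E(\varepsilon,R,\theta)$ contains at most $C_1\theta^{-1/2}$ of the $h_i$, with $C_1$ depending only on $T$.

Select a twisted triple satisfying (9) as a semialgebraic function of $(h,\varepsilon,R,\theta)$. Consider the $8N$ coordinates, in an orthonormal basis, of the vectors $u_i/R$, $Gu_i/\varepsilon$, $Z_2$, $W_2$. By (S3), $E(\varepsilon,R,\theta)$ is a union of a uniformly bounded number of points and intervals on which all these coordinates are monotone in $h$. On each interval their variations sum to at most $V=32N$.

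Put $\Lambda=120/\omega$. At most $1+\max\{0,\log_2(\Lambda/\theta)\}$ of the $h_i$ exceed $\theta R/\Lambda$. Suppose that one interval contains $\nu+1\ge2$ of the remaining terms. Then the sum of the variations is at most $V/\nu$ on one of the subintervals $[h_i,2h_i]$ between them. Divide this subinterval into $J=\lfloor\theta R/(\Lambda h_i)\rfloor\ge1$ equal parts. On one part $[h,h']$ the sum of the variations is at most $V/(\nu J)$.

We have $h'/h-1\ge1/(2J)$ and $(h^2+h'^2)/h\le5h_i$. So (8), with $\varepsilon'=\varepsilon$, gives

$$\frac\omega{2J}\le\frac{4V}{\nu J}+\frac{30h_i}{\theta R}+\frac{6V^2R}{\nu^2J^2h_i}.$$

Multiply by $J$ and use $\theta R/(2\Lambda)\le Jh_i\le\theta R/\Lambda$. This gives

$$\frac\omega4\le\frac{4V}\nu+\frac{12\Lambda V^2}{\nu^2\theta}.$$

Hence $\nu\lesssim1+\theta^{-1/2}$, which proves the assertion.

**Step 3.** Let $t_i=\sup\{\theta:h_i\in E(\varepsilon,R,\theta)\}$, with $\sup\emptyset=0$. By Steps 1 and 2,

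$$\sum_it_i=\int_0^{\theta_0}\#\{i:t_i>\theta\}\,d\theta\le2C_1\sqrt{\theta_0}.$$

Take $\theta_i=t_i+2^{-i}$. □

**Lemma 4.4.** *There is a constant $C$ such that every orbit $u^k=T^ku^0$ satisfies*

$$(k+1)\|Gu^k\|\le C\max_{j\le2k+2}\|u^j\|\qquad(k\ge0).$$

*No fixed point is required.*

*Proof.* Put $g^j=Gu^j=u^j-u^{j+1}$. The norms $\|g^j\|$ are nonincreasing. It suffices to prove the following claim, with $C'$ depending only on $T$.

*Claim.* Let $M\ge1$ be an integer and let $\varepsilon=\|g^0\|>0$. If $\|g^j\|\ge\varepsilon/2$ for $j<M$ and $\|u^j\|\le\rho$ for $j\le2M$, then $M\le C'\rho/\varepsilon$.

Indeed, let $g^k\neq0$ and $\rho=\max_{j\le2k+2}\|u^j\|$. The indices $j\le k$ with $2^\nu\|g^k\|\le\|g^j\|<2^{\nu+1}\|g^k\|$ are consecutive. By the claim, applied to the orbit restarted at the first of them, their number is at most $C'\rho/(2^\nu\|g^k\|)$. Summing over $\nu\ge0$ proves the lemma.

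To prove the claim, note that $\varepsilon\le2\rho$. We may assume $M\ge64\rho/\varepsilon$. Let $i_*$ be the least integer with $2^{i_*}\ge16\rho/\varepsilon$, and put

$$R=64\rho,\qquad L_i=2^i,\qquad h_i=2L_i\varepsilon\qquad(0\le i\le i_*).$$

Then $h_i\le R$ and $2L_i\le M$. Take $\theta_i$ from Lemma 4.3.

**Step 1: there are few bad indices.** Say that indices $j,l\ge0$ are *$i$-joined* if

$$|j-l|\le2L_i\quad\text{and}\quad\mu(u^j,u^l)>h_i^2\varepsilon/(\theta_iR).$$

For a fixed lag $\ell\le2L_i$, telescoping (6) gives

$$\sum_j\mu(u^j,u^{j+\ell})\le\kappa'\|u^0-u^\ell\|^2\le\kappa'h_i^2.$$

So there are at most $2L_i\kappa'\theta_iR/\varepsilon$ unordered $i$-joined pairs. Call an index *bad* if, for some $i$, it is $i$-joined to more than $\omega L_i/4$ indices, and *good* otherwise. The number of bad indices is at most

$$16\kappa'C_0R/(\omega\varepsilon). \tag{10}$$

We will show that every $k<M$ starts a window $[k,k+\ell)$ containing more than $\omega\ell/4$ bad indices. Placing such windows end to end covers $[0,M)$. Then $\omega M/4$ is bounded by (10), and the claim follows.

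Suppose, to the contrary, that some $k<M$ starts no such window. In particular, $k$ is good.

**Step 2: averages of the steps.** Put

$$m_i=\frac{u^k-u^{k+L_i}}{L_i\varepsilon},\qquad \varphi_i=\langle m_i,m_0\rangle .$$

Thus $m_i$ is the mean of $g^j/\varepsilon$ over $[k,k+L_i)$, and $\|m_i\|\le1$.

Fix $i$, write $L=L_i$, and let $j\in[k,k+2L)$ be good. The interval $[k,k+\omega L]$ contains more than $\omega L$ integers. At most $\omega L/2$ of them are bad, and at most $\omega L/2$ are $i$-joined to $k$ or $j$. So it contains a good index $l$ that is $i$-joined to neither. Likewise, $[k+L-\omega L,k+L]$ contains an index $l'$ that is $i$-joined to none of $k,j,l$.

The triples $(u^l,u^{l'},u^j)$ and $(u^l,u^{l'},u^k)$ satisfy (7) and (9) with $h=h_i$ and $\theta=\theta_i$. By the choice of $\theta_i$, neither is twisted. Subtracting the two resulting estimates gives

$$|\langle u^{l'}-u^l,\,g^j-g^k\rangle|\le4\omega L\varepsilon^2 .$$

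The vectors $u^{l'}-u^l$ and $u^{k+L}-u^k$ differ by at most $2\omega L\varepsilon$. Hence $|\langle m_i,g^j/\varepsilon\rangle-\varphi_i|\le8\omega$.

Now average over $j\in[k,k+L_{i'})$, where $i'\le\min\{i+1,i_*\}$. The bad indices contribute at most $\omega/2$, so $|\langle m_i,m_{i'}\rangle-\varphi_i|\le9\omega$. It follows that

$$|\langle m_i,m_{i'}\rangle-\varphi_{\max(i,i')}|\le9\omega\quad(i,i'\le i_*),\qquad |\varphi_i-\varphi_{i+1}|\le18\omega\quad(i<i_*). \tag{11}$$

**Step 3: a dimension count.** We have $\varphi_0\ge1/4$ and $\varphi_{i_*}\le2\rho/(L_{i_*}\varepsilon)\le1/8$. Put $\tau=1/(16(N+1))$, so that $\tau>36\omega(N+1)$.

Let $i_0=0$, and let $i_\nu$ be the first index after $i_{\nu-1}$ with $\varphi_{i_\nu}\le\varphi_{i_{\nu-1}}-\tau$. By (11), each of these drops is at most $2\tau$. Therefore $i_1,\dots,i_{N+1}$ all exist.

Consider the Gram matrix of the $N+1$ vectors $m_{i_{\nu-1}}-m_{i_\nu}$. By (11), its diagonal entries are at least $\tau-36\omega$, and its other entries have absolute value at most $36\omega$. It is strictly diagonally dominant, hence nonsingular. This is impossible in dimension $N$. □

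We can now prove the main result.

**Theorem 4.1.** *For arbitrary $A,b,c$ and $\mathcal K$ there is a rational $\alpha\in[0,1]$ with the following properties. Under Assumption* 3.1, *for every starting point of Algorithm* 3.1, *the limit*

$$w^*=(x^*,y^*,s^*)=\lim_{k\to\infty}k^{-\alpha}w^k$$

*exists, and $\|\Phi(w^k)\|=O(k^{\alpha-1})$. Moreover:*

(a) *$\alpha=0$ if and only if $\Theta\ne\emptyset$. In that case $w^*\in\Theta$.*

(b) *If $\alpha>0$, then $w^*$ is nonzero and independent of the starting point, and*

$$Ax^*=0,\qquad A^Ty^*+s^*=0,\qquad x^*,s^*\in\mathcal K. \tag{12}$$

*For some $\delta>0$, as $k,R\to\infty$,*

$$w^k=k^\alpha w^*+O(k^{\alpha-\delta}),\qquad \|\Phi(w^k)\|\asymp k^{\alpha-1},\qquad \psi(R)\asymp R^{1-1/\alpha}.$$

(c) *$\alpha=1$ if and only if* (P) *or* (D) *is strongly infeasible. In that case $b^Ty^*-\langle c,x^*\rangle>0$.*

(d) *If $0<\alpha<1$, then $(x^*,s^*)\ne0$ and $b^Ty^*=\langle c,x^*\rangle=0$.*

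(e) *If* (P) *and* (D) *are both feasible, then $\alpha\le\frac12$. If their optimal values also coincide, then $\alpha<\frac12$.*

In case (d), every primal feasible $x$ lies in the face $\mathcal K\cap(s^*)^\perp$, and every dual feasible $s$ lies in $\mathcal K\cap(x^*)^\perp$. At least one of these faces is proper. So $w^*$ is a facial reduction certificate in the sense of Borwein and Wolkowicz [6].

*Proof.* By Proposition 2.1 and Lemma 3.1, $\|\Phi(w^k)\|\asymp\|Gu^k\|_H$. Once the limit is known to exist, the bound $O(k^{\alpha-1})$ therefore follows from Lemma 4.4.

(a) If $\Theta\ne\emptyset$, put $\alpha=0$. By (5), the $H$-distance from $u^k$ to each fixed point is nonincreasing, and $Gu^k\to0$. So $u^k$ has a cluster point, this point is fixed, and the whole sequence converges to it. Then $w^k$ converges to a point of $\Theta$. If $\Theta=\emptyset$, take $\alpha>0$ and $u^*=(x^*,y^*)$ from Lemma 4.1. We assume this case from now on.

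(b) Lemma 4.1 and the homogeneity of $P_{\mathcal K}$ give the expansion of $w^k$, with $s^*=P_{\mathcal K}(-A^Ty^*-x^*)$. The residuals $\Phi(w^k)$ are bounded, so dividing them by $k^\alpha$ gives (12).

The last assertion of Lemma 4.1 gives $\|\Phi(w^k)\|\gtrsim k^{\alpha-1}$. With Proposition 2.1 and Lemma 3.1 it also gives $\psi(R)\gtrsim R^{1-1/\alpha}$.

For the rest of the proof write $v(t)=(x,y)$, and define $p,s$ by (2). Since $v(t)\in\Omega$, we have $\|e(v(t))\|\asymp t^{\alpha-1}$. The complementary triple $(p,y,s)$ thus has norm $O(t^\alpha)$ and residual $O(t^{\alpha-1})$. This proves the upper bound on $\psi$. It also follows that $\alpha$ does not depend on $\gamma$.

(c) Insert $Tv(t)=(1+1/t)v(t)$ into (4). Since $z-P_{\mathcal K}(z)$ is orthogonal to $P_{\mathcal K}(z)$ for every $z$, we obtain

$$\gamma(Ap-b)=-Hy/t,\qquad \gamma\langle p-x,x\rangle=(\|x\|^2-\langle A^Ty,x\rangle)/t .$$

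By (3) and $\langle p-x,p\rangle\ge\langle p-x,x\rangle$,

$$b^Ty-\langle c,p\rangle=\langle p-x,p\rangle-\langle Ap-b,y\rangle\ge\frac{\|v(t)\|_H^2-\langle A^Ty,x\rangle}{\gamma t}\ge\frac{\|v(t)\|_H^2}{2\gamma t}. \tag{13}$$

If $\alpha=1$, divide by $t$ and recall that $p-x$ is bounded. This gives $b^Ty^*-\langle c,x^*\rangle>0$. By (12), $b^Ty^*>0$ implies that (P) is strongly infeasible, and $\langle c,x^*\rangle<0$ implies that (D) is. If $\alpha<1$, then $Ax^k\to b$ and $A^Ty^k+s^k\to c$, so neither problem is strongly infeasible.

(d) These two limits and (12) give

$$b^Ty^*=-\lim\langle x^k,s^*\rangle\le0\le\lim\langle s^k,x^*\rangle=\langle c,x^*\rangle .$$

Dividing (13) by $t^\alpha$ gives $b^Ty^*\ge\langle c,x^*\rangle$. Hence both numbers vanish.

Since $Ax^k\to b$, we have $b\in\operatorname{ran}A$. By (4), all increments of $y^k$ lie in $\operatorname{ran}A$, and so does $y^*$. If $(x^*,s^*)=0$, then $A^Ty^*=0$ and thus $y^*=0$. This contradicts $u^*\ne0$.

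(e) Let $\hat x$ and $(\hat y,\hat s)$ be feasible. By (c), $\alpha<1$, so $e(v(t))\to0$. Then

$$b^Ty=\langle\hat x,c-s+p-x\rangle\le\langle c,\hat x\rangle+o(1),\qquad \langle c,p\rangle\ge\langle\hat y,Ap\rangle=b^T\hat y+o(1).$$

By (13),

$$\limsup_{t\to\infty}\|v(t)\|_H^2/t\le2\gamma(\langle c,\hat x\rangle-b^T\hat y).$$

Since $\|v(t)\|_H^2/t\asymp t^{2\alpha-1}$, taking the infimum over feasible pairs proves both assertions. □

In the setting of [9], which is that of a single cone, the exponent can be determined completely.

**Theorem 4.2.** *Let $\mathcal K=\mathcal Q$. Suppose that $\Theta=\emptyset$ and that neither problem is strongly infeasible. Then:*

(a) *$\alpha=\frac13$ if both problems are feasible;*

(b) *$\alpha=\frac23$ if one is weakly infeasible and the other is strictly feasible;*

(c) *$\alpha=\frac12$ in all other cases.*

*Proof.* Linear programming duality excludes $n\le2$. By Theorem 4.1, $0<\alpha<1$. Let $\mathcal X=\{x:Ax=b\}$ and $\mathcal S=c+\operatorname{ran}A^T$. These are nonempty affine spaces with directions $\ker A$ and $(\ker A)^\perp$.

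For a complementary pair $(x,s)$ put $\rho=\operatorname{dist}(x,\mathcal X)+\operatorname{dist}(s,\mathcal S)$. Eliminating $y$ by least squares in Theorem 4.1(b) shows that the least $\rho$ among pairs of norm at most $R$ has order $R^{1-1/\alpha}$. We compute this order. In the lower bounds below, $R$ is large and $\rho$ is small.

The description is symmetric in $\mathcal X$ and $\mathcal S$, so by Theorem 4.1(d) we may assume $s^*\ne0$. We have $s^*\perp\mathcal X$. If $s^*$ were interior to $\mathcal Q$, then $\operatorname{dist}(\mathcal X,\mathcal Q)=0$ would force $0\in\mathcal X$. Also $\mathcal S$, which is invariant under translation by $s^*$, would meet $\mathcal Q$. This would give $\Theta\ne\emptyset$.

So $s^*$ is a boundary point. There are orthonormal coordinates in which

$$\mathcal Q=\{(a;t;z):a,t\ge0,\ 2at\ge\|z\|^2\} \tag{14}$$

and $\mathcal X\subset\{t=0\}$. For a complementary pair $x=(a;t;z)$, $s=(a';t';z')$ we have $aa'+tt'=-\langle z,z'\rangle\le2\sqrt{aa'tt'}$. Hence

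$$aa'=tt'. \tag{15}$$

Suppose first that $(1;0;0)\in\ker A$. Then, for a subspace $\mathcal L$,

$$\mathcal X=\mathbb R\times\{0\}\times(z_0+\mathcal L),\qquad \mathcal S=\{a_0\}\times\mathbb R\times(g+\mathcal L^\perp),$$

with $z_0\in\mathcal L^\perp$ and $g\in\mathcal L$. Since $\operatorname{dist}(\mathcal S,\mathcal Q)=0$, we have $a_0\ge0$.

*Case 1: $a_0=0$.* Here $(z_0,g)\ne0$, because $\Theta=\emptyset$. So at least one problem is infeasible, and neither is strictly feasible. Every pair satisfies $1\lesssim\|z\|^2+\|z'\|^2\le4R\rho$. Conversely, take $z=z_0-g=-z'$, $a=t'=R$ and $t=a'=\|z\|^2/(2R)$. This pair has norm $O(R)$ and $\rho=O(1/R)$. Thus $\alpha=\frac12$.

*Case 2: $a_0>0$.* Now (D) is strictly feasible. Since $\Theta=\emptyset$, we have $0\notin\mathcal X$. So $z_0\neq0$ and (P) is infeasible. By (15), $\rho^2R\ge t^2t'=(at)a'\gtrsim1$. Conversely, for large $\tau$ put $z=z_0-g/\tau$ and

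$$x=\Big(\frac{\tau\|z\|^2}{2a_0};\ \frac{a_0}\tau;\ z\Big),\qquad s=\Big(a_0;\ \frac{\tau^2\|z\|^2}{2a_0};\ -\tau z\Big).$$

This pair has norm $O(\tau^2)$ and $\rho=O(1/\tau)$. Thus $\alpha=\frac23$.

*Case 3: $(1;0;0)\notin\ker A$.* Then

$$\mathcal X=\{(a_0+\langle\ell,z\rangle;0;z):z\in z_0+\mathcal L\},\qquad \mathcal S=\{s:a'\ell+P_{\mathcal L}z'=g\},$$

with $\ell,g\in\mathcal L$ and $z_0\in\mathcal L^\perp$. Points of $\mathcal Q$ within distance $\rho$ of $\mathcal X$ satisfy $\|z\|^2\lesssim\rho(1+\|z\|)$. Letting $\rho\to0$ shows that $z\to0$, $z_0=0$ and $a\to a_0\ge0$.

Both problems are therefore feasible: take $x=(a_0;0;0)$ and $s=(1;t';g-\ell)$ with $t'$ large. Since $\Theta=\emptyset$, neither affine space contains $0$. So $a_0>0$ and $g\ne0$.

By (15), $a'\lesssim\rho R$, and hence $\|z'\|^2\lesssim\rho R^2$. As $\|g\|\lesssim\rho+a'+\|z'\|$, we get $\rho\gtrsim R^{-2}$. Conversely, take $a'=1/R$, $z'=g-\ell/R$, $t'=R\|z'\|^2/2$ and

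$$x=\frac{a_0}{t'+\langle\ell,z'\rangle}\,(t';a';-z').$$

This pair has norm $O(R)$ and $\rho=O(R^{-2})$. Thus $\alpha=\frac13$. □

## 5. Test problems

The following problems are analyzed exactly, without numerical experiments.

**Problem 1 (a cycle for $\gamma$ near 2).** Let $\mathcal K=\mathcal Q\subset\mathbb R^3$ in the original coordinates, and let $m=1$. Take the two complementary pairs

$$x'=(50;50;0),\quad q=(1;-1;0),\qquad\qquad p'=(4;0;4),\quad s'=(9;0;-9).$$

Put

$$d=x'-p',\qquad z=2d-q+s'=(100;101;-17),$$

$$x''=x'-\gamma d+z,\qquad p''=x''+d-q,\qquad \chi=\tfrac\gamma2\langle z,p''-p'\rangle-\|z\|^2 .$$

At $\gamma=2$ we have $\chi=1$, and the points $x''=(58;51;-9)$ and $p''=(103;102;-13)$ are interior to $\mathcal Q$. So $\chi>0$ and $x'',p''\in\operatorname{int}\mathcal Q$ for all $\gamma<2$ close enough to $2$. For such $\gamma$ define

$$A=z^T/\sqrt\chi,\qquad b=A(p'+p'')/2,\qquad c=d+s'.$$

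Both problems are strictly feasible, with primal point $(p'+p'')/2$ and dual slack $c-z/2=(q+s')/2$. Moreover,

$$\gamma H^{-1}(Ap''-b)=\sqrt\chi=-\gamma H^{-1}(Ap'-b).$$

At $(x',0)$ we have $p=P_{\mathcal K}(p'-s')=p'$, and (4) gives $T(x',0)=(x'',\sqrt\chi)$. At the latter point $p=p''$, and

$$T(x'',\sqrt\chi)=(P_{\mathcal K}(x'-\gamma q),0)=(x',0).$$

The iterates cycle between two points, and neither is a solution. Thus Theorem 4.1(b) of [9] is false for these $\gamma$. Its proof does not account for the projection in Step 1.

**Problem 2 (five exponents for one cone).** Use the coordinates (14) in $\mathbb R^3$. Theorems 4.1 and 4.2 give the following table.

| Objective | Constraints | $\alpha$ |
|---|---|---|
| $0$ | $t=0$ | $0$ |
| $z$ | $t=0,\ a=1$ | $1/3$ |
| $0$ | $t=0,\ z=1$ | $1/2$ |
| $a$ | $t=0,\ z=1$ | $2/3$ |
| $0$ | $t=-1$ | $1$ |

**Problem 3 (every rational exponent).** Fix integers $0<j<r$. In the coordinates (14), impose the dual constraints

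$$s_i(y)=(y_{i-1};y_{i+1};\sqrt2\,y_i)\in\mathcal Q,\qquad i=1,\dots,r-1 .$$

In the first version, $y_0=1$ is a constant and $y_j$ is maximized. In the second, $y_j=1$ is a constant and $-y_0$ is maximized.

For large $\tau$, take $y_i=\tau^i$ and $\lambda=\tau^j/r$ in the first version. Take $y_i=\tau^{i-j}$ and $\lambda=\tau^{-j}/(r-j)$ in the second. Put

$$x_i=\lambda\min\{i(r-j),\,j(r-i)\}\,\big(1/y_{i-1};\ 1/y_{i+1};\ -\sqrt2/y_i\big).$$

The resulting triple $w$ is complementary, and $\|w\|\asymp y_r$. For every $\tilde y$,

$$\sum_i\langle x_i,s_i(\tilde y)\rangle=\lambda\big((r-j)\tilde y_0/y_0-r\tilde y_j/y_j+j\tilde y_r/y_r\big).$$

Hence the only nonzero entry of $\operatorname{res}(w)$ is $-\lambda j/y_r$, in the position of $y_r$. So, with $u=(x,y)$, we have $-\langle\operatorname{res}(w),u\rangle=\|\operatorname{res}(w)\|\,y_r$.

Any other complementary triple $w'$ satisfies

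$$\langle\operatorname{res}(w')-\operatorname{res}(w),\,u'-u\rangle=-\langle s'-s,x'-x\rangle\ge0 .$$

Therefore $\|w'\|\le y_r/2$ implies $\|\operatorname{res}(w')\|\gtrsim\|\operatorname{res}(w)\|$. It follows that $\psi(R)\asymp R^{-\beta}$, with $\beta=(r-j)/r$ in the first version and $\beta=r/(r-j)$ in the second. By Theorem 4.1, $\alpha=1/(1+\beta)$. Together with Problem 2, this gives every rational number in $[0,1]$.

## 6. Final remarks

Under Assumption 3.1, the algorithm of [9] converges, after division by a power of $k$, on every SOCP, and its limit is a solution or a certificate. The proof of Theorem 4.1 uses only that $\mathcal K$ is a self-dual semialgebraic cone, so that theorem also holds for semidefinite programs. Lemmas 4.1 and 4.4 apply to any semialgebraic averaged map without fixed points, including the Douglas–Rachford map of such a program when $\Theta=\emptyset$.

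The constants depend on the data and are not estimated here. When $\alpha>0$, the limit describes only the fastest growing part of the iterates. We have also not determined the exact admissible range of $\gamma$: Assumption 3.1 is sufficient, and Problem 1 shows that it cannot be replaced by $0<\gamma<2$.
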